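# Tracking Without Reweighting in Robust MPPI: Preview and Optimal Rates for a Class of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Model Predictive Path Integral control (RMPPI) steers real rollouts toward nominal ones and corrects for the feedback with a likelihood ratio. We ask whether a tracker can instead leave the law of the sampled inputs unchanged. We study Euler-discretized integrator chains of equal length, with additive Gaussian inputs and a nonlinear force whose first two derivatives are bounded.

If the dynamics are linear and stable outside a ball, there is a randomized law-preserving tracker that previews finitely many samples. Almost surely, it keeps the error below $K\gamma^t$ times the initial error at all times. The infimum of achievable rates $\gamma$ is exactly the mixing rate $\rho<1$ of the uncontrolled system. For small time steps, the construction also covers dynamics that contract in a constant metric both at large distances and at large positions. There, $\gamma$ must also exceed a rate set by that contraction.

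In both cases the real and nominal free energy estimates obey a horizon-uniform bound with no sampling error term. Two scalar obstructions show that preview can be necessary, and that contraction of the one-time marginals, even in $W_\infty$, is not sufficient. The trackers come from an existence proof, and the constants are not explicit.

## I. Introduction

A sampling-based controller needs its samples to remain useful after a disturbance moves the state. The RMPPI architecture of Gandhi, Vlahov, Gibson, Williams and Theodorou [1] therefore simulates each noise sample twice, from a nominal state and from the real state. A tracking controller pulls the second rollout toward the first.

This feedback changes the law of the inputs, so each real rollout carries its own likelihood ratio [1, Lemma 2]. The free energy comparison in the proof of [1, Lemma 3], however, charges only for tracking error. That accounting is justified when the two rollouts carry the same ratio. This raises a question: **can a tracking controller steer the rollouts without changing their law?**

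For ordinary state feedback the answer is no. But the sampler in [1, Algorithm 1] draws the whole noise sequence before simulating it, so a tracker may look ahead. This changes the answer, even for systems with several stable equilibria. We make three contributions.

**1.)** For integrator chains that are stable at infinity in the sense of (H1) or (H2) below, we construct law-preserving trackers with finite preview and an almost sure exponential error bound. The noise may be arbitrarily small. The optimal rate equals the mixing rate under (H1), and also under (H2) when mixing is slower than contraction at infinity.

**2.)** For these systems and Lipschitz costs, we bound the gap between the real and nominal Monte Carlo free energies almost surely, for every sample size, temperature and importance sampling sequence.

**3.)** We prove two obstructions for scalar systems. Knowing only the current sample is insufficient if the dynamics expand anywhere. Also, a system can mix exponentially fast while every law-preserving tracker has exponentially growing worst-case error.

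Section II discusses earlier work, and Section III sets up the problem. Section IV proves the main theorem. Section V gives the free energy bound and the obstructions.

## II. Related Works

Tube-MPPI [2] applies feedback outside the sampler. RMPPI moves it inside and uses control contraction metrics [3] to obtain exponential tracking. Feedback also appears in recent sampling proposals [4]. Such feedback changes the input law.

A law-preserving tracker is a coupling of two copies of the uncontrolled chain. Almost sure contraction under synchronous coupling is known for globally contracting dynamics [5]. Under contraction at infinity, reflection couplings contract the Wasserstein distance $W_1$ [6, 7, 8]. Contraction in $W_p$ with $p>1$ was obtained at high noise in [9, 10] and is studied further in [11, 12].

These Wasserstein estimates compare laws at one time. We need one coupling of entire trajectories, with a deterministic bound at all times. For our class, Theorem 1 implies contraction in every $W_p$, whereas Proposition 2 shows that one-time contraction does not in general give a tracker. Unlike the constants in [10], ours are neither explicit nor shown to be uniform in the step size.

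Kuwada raised the passage from one time to all times for the Heisenberg group, and Bonnefont and Juillet ruled it out there for co-adapted couplings [13]. Looking ahead is known to improve coupling times [14]. We know of no earlier almost sure exponential bound on whole trajectories at the mixing rate for multistable systems.

Our proof borrows the Lyapunov method for $L^1$ Poincaré inequalities [15], the modified-distance proof of Harris' theorem [16], and Kuwada's duality argument [17]. The additional ingredients are the costate inequality of Lemma 2 and the decomposition in Lemma 4.

## III. Mathematical Background

Let $x=(x^1,\dots,x^r)\in\mathbb R^d$, with $x^i\in\mathbb R^m$ and $d=mr$. Rollouts follow

$$x_{t+1}=x_t+F(x_t,v_t)\Delta t,\qquad F(x,v)=(x^2,\dots,x^r,\ b(x)+v). \tag{1}$$

Here $b\in C^2$ has bounded first and second derivatives. The case $r=1$ has one input per state, and $r=2$ is a mechanical system driven by forces. Under the baseline law $\mathbb P$, the inputs are independent $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Write $\Phi(x)=x+F(x,0)\Delta t$.

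**Stability at Infinity:** We use either of two hypotheses.

**(H1)** Outside a ball, $\Phi(x)=Ax$, where $A$ has spectral radius $\gamma_\infty<1$. There is no further restriction on $\Delta t$.

**(H2)** For some inner product $\langle\cdot,\cdot\rangle_M$ and constants $\mu,C_0,R_0>0$,

$$\langle x-x',F(x,0)-F(x',0)\rangle_M\le-\mu|x-x'|_M^2+C_0\quad\text{for all }x,x',$$

$$\langle e,\partial_xF(x,0)e\rangle_M\le-\mu|e|_M^2\quad\text{for all }e,\text{ whenever }|x^1|\ge R_0 .$$

Fix $\mu'\in(0,\mu)$, set $\gamma_\infty=1-\mu'\Delta t$, and assume $\Delta t\le\Delta t_0$. The threshold $\Delta t_0\le1$ is chosen small enough for (4) and Lemma 2. It depends on $\Sigma$ only through its condition number.

For example, (H2) covers the double well $b(x)=-x+2\tanh x$. It also covers the oscillator $b(x)=-x^1-x^2+g(x^1)$ for any compactly supported $g\in C^2$.

**Tracking Controllers:** Given initial states $x_0,x_0^*$, a *tracker* is a possibly randomized rule that turns nominal inputs $V^*=(v_t^*)$ into real inputs $V=(v_t)$. Its feedback is $k_t=v_t-v_t^*$. It is *law-preserving* if $V^*\sim\mathbb P$ implies $V\sim\mathbb P$. It has *rate* $\gamma$ if there is a constant $K$ such that, for all initial states, almost surely

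$$|x_t-x_t^*|\le K\gamma^t|x_0-x_0^*|\quad\text{for all }t\ge0. \tag{2}$$

We allow a prefactor because, on taking means, $K=1$ would force $\Phi$ to be globally $\gamma$-Lipschitz.

A law-preserving tracker has *preview $n$* if it works on consecutive blocks of $n$ steps with two properties. It reads no nominal input beyond the current block. When $V^*\sim\mathbb P$, each real input block has law $\mathcal N(0,\Sigma)^{\otimes n}$ given all earlier blocks of both systems. Preview 1 is thus a co-adapted coupling.

Under ordinary feedback, $k_t$ is independent of $v_t^*$. Characteristic functions then show that $v_t^*+k_t\sim\mathcal N(0,\Sigma)$ only if $k_t=0$.

**Mixing Rate:** Let $P$ be the transition operator of (1) under $\mathbb P$, and define

$$\kappa_t=\sup\{\operatorname{Lip}(P^t\varphi):\operatorname{Lip}(\varphi)\le1\},\qquad \rho=\lim_{t\to\infty}\kappa_t^{1/t}.$$

The limit exists by submultiplicativity. It is the spectral radius of $P$ on Lipschitz functions modulo constants.

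**Output Coordinates:** Put

$$y_t=\Delta t^{-r}\Sigma^{-1/2}x^1_{t+r-1},\qquad z_t=(y_t,\dots,y_{t-r+1}),\qquad \epsilon_t=\Sigma^{-1/2}v_{t-1}.$$

Then $z_t$ is an invertible linear function of $x_t$, so rates are unchanged. We keep the names $\Phi$ and $P$ in these coordinates. With $\delta$ the backward difference, (1) becomes

$$\delta^ry_t=h(z_{t-1})+\epsilon_t, \tag{3}$$

where $h(z)=\Sigma^{-1/2}b(x)$. For $\Delta t\le1$ we have $\operatorname{Lip}(h)\le C_1\Delta t$, with $C_1$ depending only on $r$, $\operatorname{Lip}(b)$ and the condition number of $\Sigma$. We also write (3) as $y_t=f(z_{t-1})+\epsilon_t$, or as $z_t=\Phi(z_{t-1})+B\epsilon_t$ with $B=(I,0,\dots,0)^{\mathsf T}$.

Below, $C,c>0$ may depend on the system, $\Sigma$, $\Delta t$ and the chosen rates. They never depend on time indices, initial states or test functions. Constants $C_n$ may also depend on $n$.

Under either hypothesis there are a norm and a number $a\in(0,1)$ with

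$$|\Phi(z)-\Phi(z')|_*\le a|z-z'|_*+C. \tag{4}$$

Under (H1), choose a norm in which $A$ contracts. Under (H2), expand the square in the $M$-norm and take $\Delta t$ small. Write $\bar z_t=\Phi^t(z_0)$ for the noiseless trajectory and $\bar y_t$ for its outputs. Then (4) gives

$$|z_t-\bar z_t|\le C+C\sum_{s=1}^ta^{t-s}|\epsilon_s|. \tag{5}$$

The $r$-step transition density is $p_r(w,z)=(2\pi)^{-d/2}e^{-|\epsilon'|^2/2}$, where $\epsilon'$ consists of the $r$ inputs leading from $w$ to $z$. Since $f$ is Lipschitz, $|\epsilon'|\le C|z-\Phi^r(w)|$. Averaging over $z_{\ell-r}$ and using (5), we obtain

$$c\,e^{-C|z-\Phi^\ell(w)|^2}\le p_\ell(w,z)\le1\qquad(\ell\ge r). \tag{6}$$

For $n\ge r$, the path $(y_1,\dots,y_n)$ has density $(2\pi)^{-mn/2}e^{-\mathcal A}$, where $\mathcal A=\frac12\sum_{t\le n}|\epsilon_t|^2$. Let $\partial_s$ be the gradient in $y_s$, and let $\xi=-\nabla_{z_0}\mathcal A$ be the score. It depends only on $z_0,y_1,\dots,y_r$, and for path functions $G$ of at most linear growth,

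$$|\xi|\le C\sum_{t\le r}|\epsilon_t|,\qquad\mathbb E\xi=0,\qquad\nabla_{z_0}\mathbb EG=\mathbb E[G\xi]. \tag{7}$$

## IV. Theoretical Bound for Law-Preserving Tracking

We prove four lemmas and then construct the tracker. The aim is to bound $\nabla_{z_0}\mathbb EG$ by derivatives of $G$, with a small coefficient on the terminal state. Throughout, assume (H1) or (H2).

**Mixing of the Uncontrolled System:** The first lemma is standard. It uses the hypotheses only through (4).

**Lemma 1.** *We have $\rho<1$. For $\gamma>\rho$ and $t\ge r$, the vector measure $\mathbb E[\xi;\,z_t\in\cdot\,]$ has total variation at most $C\gamma^t$.*

*Proof.* By (4) and (5), we can fix $\ell\ge r$ so that every coupling started from $w,w'$ satisfies

$$\mathbb E|z_\ell-z'_\ell|\le\tfrac12|w-w'|+C_2.$$

If $|w-w'|\le4C_2$, then (6) gives a coupling with $z_\ell=z_\ell'$ with probability at least some fixed $\eta>0$.

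Use the distance $|w-w'|+H\mathbf 1_{w\ne w'}$, with $H=2C_2/\eta$. For $0<|w-w'|\le4C_2$, its expectation after $\ell$ steps is at most $\frac12|w-w'|+(1-\eta/2)H$. For $|w-w'|>4C_2$, it is at most $\frac34|w-w'|+H$. Thus the distance contracts by a uniform factor. For some $\theta<1$ and all 1-Lipschitz $\varphi$,

$$|P^t\varphi(w)-P^t\varphi(w')|\le C\theta^t(1+|w-w'|).$$

By (7), $\nabla P^{t+r}\varphi(z_0)=\mathbb E[\xi\,(P^t\varphi(z_r)-P^t\varphi(\bar z_r))]$, which has norm at most $C\theta^t$. Hence $\rho<1$.

If instead $|\varphi|\le1$, then (7) gives $\operatorname{Lip}(P^r\varphi)\le C$. Therefore $|\mathbb E[\xi\varphi(z_t)]|=|\nabla P^t\varphi(z_0)|\le C\kappa_{t-r}\le C\gamma^t$. ∎

**A Costate Inequality:** An almost sure bound must also cover paths with very large noise. The next lemma shows that $\mathcal A$ has a large gradient on such paths. Set $\epsilon_t=0$ for $t>n$, let $D_i$ be the derivative in the $i$th block of $z$, and define

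$$g_s=\partial_s\mathcal A=\epsilon_s-\sum_{i=1}^rD_if(z_{s+i-1})^{\mathsf T}\epsilon_{s+i}. \tag{8}$$

**Lemma 2.** *For $\beta\in(\gamma_\infty,1)$, every path satisfies*

$$|\epsilon_t|\le C+C\sum_{s=t}^n\beta^{s-t}|g_s|,\qquad1\le t\le n.$$

*Proof.* Define costates by $\psi_{n+1}=0$ and $\psi_s=Bg_s+D\Phi(z_s)^{\mathsf T}\psi_{s+1}$. In blocks, with $\psi^{r+1}=0$,

$$\psi_s^i=\mathbf 1_{i=1}g_s+D_if(z_s)^{\mathsf T}\psi^1_{s+1}+\psi_{s+1}^{i+1}.$$

Backward induction and (8) give $\psi_s^1=\epsilon_s$. Solving the recursion successively for the other blocks gives

$$|\psi_s|\le C\sum_{s-r<j\le s}(|\epsilon_j|+|g_j|),\qquad r\le s\le n. \tag{9}$$

Let $J_{s,t}=D\Phi(z_{s-1})\cdots D\Phi(z_t)$, with $J_{t,t}=I$. We will find $\tau\in(t,n+1]$ such that

$$\|J_{s,t}\|\le C\beta^{s-t}\quad(t\le s\le\tau),\qquad|\psi_\tau|\le C+C\sum_{s=t}^{\min(\tau,n)}|g_s|. \tag{10}$$

The lemma then follows from $\psi_t=\sum_{t\le s<\tau}J_{s,t}^{\mathsf T}Bg_s+J_{\tau,t}^{\mathsf T}\psi_\tau$.

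*Case (H1).* Fix a closed ball outside which $\Phi$ is linear, and call $s$ a visit if $z_s$ lies in it. If $[t,n]$ contains at most $r$ visits, take $\tau=n+1$. Otherwise let $\sigma$ be the first visit and $\tau$ the $(r+1)$st. In both cases at most $r$ factors of $J_{s,t}$ differ from the stable linear part. This proves the first bound in (10). The second is trivial if $\tau=n+1$.

If $\tau\le n$, put

$$E^2=\sum_{\sigma<s\le\tau}|\epsilon_s|^2,\qquad\Gamma=\sum_{\sigma\le s\le\tau}|g_s|.$$

Since $\tau-\sigma\ge r$, (9) and the costate recursion give $|\psi_\tau|+|\psi_\sigma|\le C(E+\Gamma)$. Also $|z_s|\le C(1+E)$ on $[\sigma,\tau]$. Direct calculation gives

$$\psi_{s+1}\cdot z_{s+1}-\psi_s\cdot z_s=|\epsilon_{s+1}|^2-g_s\cdot y_s+\epsilon_{s+1}\cdot\big(f(z_s)-Df(z_s)z_s\big).$$

The last bracket is bounded and vanishes except at visits. Sum over $\sigma\le s<\tau$, using that $z_\sigma$ and $z_\tau$ are bounded. This gives $E^2\le C(1+E)(1+\Gamma)$, so $E\le C(1+\Gamma)$, and (10) follows.

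*Case (H2).* Call $s$ a visit if $|x_s^1|<R_0$. A visit implies $|y_{s-r+1}|\le C$. Let $L$ be the Lipschitz constant of $F(\cdot,0)$ in the $M$-norm. In that norm, $\|D\Phi\|\le1+L\Delta t$ always, and $\|D\Phi\|^2\le1-2\mu\Delta t+L^2\Delta t^2$ away from visits.

Choose an integer $\ell_0>2r$ with $\mu(\ell_0-2r)-2rL>\mu'\ell_0$. For small $\Delta t$, a product over $\ell_0$ steps containing fewer than $2r$ visits has norm at most $\gamma_\infty^{\ell_0}$.

Consider the windows $[\sigma,\sigma+\ell_0)$ with $\sigma=t,t+\ell_0,\dots$ and $\sigma+\ell_0\le n$. If none contains $2r$ visits, take $\tau=n+1$. Otherwise take $\tau=\sigma+\ell_0$ for the first that does. The first bound in (10) holds in both cases.

In the second case, let $Y=\max_{\sigma-r<s\le\tau}|y_s|$. Differentiating $\mathcal A$ in the form (3) gives

$$|g_s-(-1)^r\delta^{2r}y_{s+r}|\le C+C_3\Delta t\,Y,\qquad\sigma<s\le\tau-r,$$

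where $C_3$ depends only on $C_1$ and $r$. A sequence whose differences of order $2r$ vanish, and which has $2r$ distinct zeros, is zero. Equivalence of norms, over the finitely many placements of the visits, therefore gives

$$Y\le C+C_4\max_{\sigma<s\le\tau-r}|\delta^{2r}y_{s+r}|,$$

with $C_4$ depending only on $r$ and $\ell_0$. Require $C_3C_4\Delta t_0\le\frac12$. Then $Y\le C+C\sum_{\sigma<s\le\tau}|g_s|$. By (3), the same bound holds for $|\epsilon_s|$ with $\sigma<s\le\tau$. Now (9) proves (10). ∎

**Controlling Large Noise Samples:** We integrate the costate inequality by parts. Fix $\gamma\in(\gamma_\infty,1)$ and write

$$\mathcal D_t(G)=\sum_{s=t}^n\gamma^{s-t}\,\mathbb E|\partial_sG|.$$

**Lemma 3.** *Let $G\ge0$ be bounded and Lipschitz, let $1\le t\le n$, and let $R$ exceed a sufficiently large constant. Then*

$$\mathbb E[G|\epsilon_t|]\le C\,\mathbb EG+C\mathcal D_t(G), \tag{11}$$

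$$\mathbb E[G|\epsilon_t|;\,|\epsilon_t|>R]\le Ce^{-cR^2}\mathbb EG+C\mathcal D_t(G). \tag{12}$$

*Moreover, for $\ell\ge r$,*

$$|\nabla_w\log p_\ell(w,z)|\le C+C\gamma^\ell|z-\Phi^\ell(w)|. \tag{13}$$

*Proof.* Set

$$\eta_s=\Big(1+\sum_{i=1}^r|\epsilon_{s+i}|^2\Big)^{1/2},\qquad Z_s=\frac{g_s}{(|g_s|^2+\eta_s)^{1/2}}.$$

The derivative bounds on $f$ give $|\partial_sg_s|\le C\eta_s$ and $|\partial_s\eta_s|\le C$. Consequently,

$$|Z_s|\le1,\qquad Z_s\cdot g_s\ge|g_s|-\eta_s^{1/2},\qquad|\operatorname{div}_sZ_s|\le C\eta_s^{1/2}.$$

Integration by parts in $y_s$ gives $\mathbb E[GZ_s\cdot g_s]=\mathbb E[Z_s\cdot\partial_sG+G\operatorname{div}_sZ_s]$. Hence, for every $\theta>0$,

$$\mathbb E[G|g_s|]\le\mathbb E|\partial_sG|+C_\theta\mathbb EG+\theta\sum_{i=1}^r\mathbb E[G|\epsilon_{s+i}|]. \tag{14}$$

Let $m_t=\sum_{s=t}^n\gamma^{s-t}\mathbb E[G|\epsilon_s|]$. Summing Lemma 2 with some $\beta<\gamma$ and using (14), we get

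$$m_t\le C\,\mathbb EG+C\sum_{s=t}^n\gamma^{s-t}\mathbb E[G|g_s|]\le C'_\theta\mathbb EG+C\mathcal D_t(G)+C\theta m_t.$$

Taking $\theta$ small proves (11).

For (12), apply (11) to $G\omega$, where $\omega=\exp(-\theta R(R-|\epsilon_t|)_+)$. We have $|\partial_t\omega|\le\theta R\omega$, and $\partial_s\omega=0$ for $s>t$. For small fixed $\theta$ and large $R$, it follows that

$$\mathbb E[G\omega(|\epsilon_t|-R/2)]\le C\mathcal D_t(G).$$

Where $|\epsilon_t|<R/2$, we have $\omega\le e^{-\theta R^2/2}$. Elsewhere the integrand is nonnegative, and it is at least $G|\epsilon_t|/2$ where $|\epsilon_t|>R$. This proves (12).

For (13), take $n=\ell$, $z_0=w$ and $G=1$, and condition on $z_\ell=z$. Inequality (14) remains valid for $s\le\ell-r$. For the other indices, $|g_s|\le C|\epsilon'|$, where $\epsilon'$ consists of the last $r$ inputs. The same summation gives

$$\sum_{t\le r}\mathbb E[|\epsilon_t|\mid z_\ell=z]\le C+C\gamma^\ell\,\mathbb E[|\epsilon'|\mid z_\ell=z].$$

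The formula for $p_r$ shows that $\mathbb E[e^{|\epsilon'|^2/2}\mid z_\ell=z]=(2\pi)^{-d/2}/p_\ell(w,z)$. By Jensen's inequality and (6), the conditional mean of $|\epsilon'|$ is at most $C(1+|z-\Phi^\ell(w)|)$. Finally, $\nabla_w\log p_\ell(w,z)=\mathbb E[\xi\mid z_\ell=z]$, so (7) proves (13). ∎

**Sensitivity of Path Functions:** For a bounded Lipschitz function $G(y_1,\dots,y_n)$, separate the interior and terminal derivatives:

$$\mathcal I=\sum_{s\le n-r}\mathbb E|\partial_sG|,\qquad\mathcal T=\sum_{s>n-r}\mathbb E|\partial_sG|.$$

**Lemma 4.** *Let $\max(\rho,\gamma_\infty)<\gamma<1$. For all large $n$, uniformly in $z_0$ and $G$,*

$$|\nabla_{z_0}\mathbb EG|\le e^{Cn^{2/3}}\gamma^n\,\mathcal T+C_n\mathcal I.$$

*Proof.* Set $R=n^{2/3}$, $\ell=\lceil\sqrt n\rceil$, $j_0=\ell+r$, and

$$\Omega_j=\{|\epsilon_s|\le R\text{ for all }s\le j\}.$$

Let $\mathcal K_s$ be the ball of radius $C_5R$ about $\bar z_s$. By (5), we can fix $C_5$ so that $\Omega_j$ implies $z_s\in\mathcal K_s$ for all $s\le j$. Define the convex box

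$$\Lambda_j=\{|y_s-\bar y_s|\le H_n\text{ for }1\le s\le j-r\}.$$

For $z\in\mathcal K_j$, (5), (6) and Markov's inequality give $\mathbb P(\Lambda_j^c\mid z_j=z)\le Cne^{CR^2}/H_n$. Choose $H_n\ge\max(n^2,C_5R)$ so that this is at most $\frac12$.

On $\Lambda_j\cap\{z_j\in\mathcal K_j\}$, all of $\epsilon_1,\dots,\epsilon_j$ are bounded by $C_n$. The density of $(y_1,\dots,y_{j-r})$ given $z_j$ therefore lies between $1/C_n$ and $C_n$ there. Thus the $L^1$ Poincaré inequality holds on the box for this conditional law, with a constant $C_n$ independent of $z_0$.

*Step 1: after subtracting a constant from $G$,*

$$\mathbb E|G|\le C\mathcal T+C_n\mathcal I. \tag{15}$$

Whichever constant is subtracted, (5) and (11) give

$$\mathbb E[|G|\,|z_t-\bar z_t|]\le C(\mathbb E|G|+\mathcal I+\mathcal T).$$

Let $Q=\Lambda_n\cap\{|z_n-\bar z_n|\le R_1\}$. For a large fixed $R_1$ and large $n$, Markov's inequality bounds $\mathbb E[|G|;Q^c]$ by $\frac12(\mathbb E|G|+\mathcal I+\mathcal T)$. Hence

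$$\mathbb E|G|\le2\,\mathbb E[|G|;Q]+\mathcal I+\mathcal T.$$

Let $\nu_z$ be the law of the interior variables given $\Lambda_n$ and $z_n=z$, and put $\bar G(z)=\int G\,d\nu_z$. The Poincaré inequality on the box gives $\mathbb E[|G-\bar G(z_n)|;Q]\le C_n\mathcal I$. Moreover,

$$\nabla\bar G=\int\nabla_zG\,d\nu_z-\int(G-\bar G)\nabla_z\mathcal A\,d\nu_z,$$

and $|\nabla_z\mathcal A|\le C_n$ on $Q$. Thus $\mathbb E[|\nabla\bar G(z_n)|;Q]\le\mathcal T+C_n\mathcal I$.

On $Q$, the variable $z_n$ has density $p_n(z_0,z)\mathbb P(\Lambda_n\mid z_n=z)$. By (6), this lies between two positive constants independent of $n$ on the ball of radius $R_1$. Subtract the average of $\bar G$ over that ball and apply the Poincaré inequality there. This proves (15). The subtraction does not change $\mathbb E[G\xi]$.

*Step 2: for $j_0\le j\le n$, the function $u_j(z)=\mathbb E[\xi\mathbf 1_{\Omega_j}\mid z_j=z]$ satisfies*

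$$|u_j|\le e^{CR}\gamma^j. \tag{16}$$

It vanishes outside $\mathcal K_j$, so take $z\in\mathcal K_j$. Put $i=j-\ell$ and $\nu=\mathbb E[\xi\mathbf 1_{\Omega_i};z_i\in\cdot\,]$. This measure is supported in $\mathcal K_i$. By Lemma 1 and Gaussian tails, its total variation is at most $C\gamma^i+Cne^{-cR^2}\le C\gamma^i$.

The Markov property gives

$$p_j(z_0,z)u_j(z)=\int\tilde p(w,z)\,\nu(dw),$$

where $0\le\tilde p\le p_\ell$ is the transition density restricted to inputs of size at most $R$.

For $w\in\mathcal K_i$, (4) gives $|z-\Phi^\ell(w)|\le CR$. Since $\gamma^\ell R\le1$, (13) shows that $\log p_\ell(\cdot,z)$ is $C$-Lipschitz on $\mathcal K_i$. Also $\mathbb P(z_i\in\mathcal K_i)\ge\frac12$. Therefore $p_\ell(w,z)\le2e^{CR}p_j(z_0,z)$ on $\mathcal K_i$. This yields $|u_j|\le Ce^{CR}\gamma^{j-\ell}$, and (16) follows because $\ell\le R$.

*Step 3: split at the first large noise sample.* Put $\chi_j=\mathbf 1\{|\epsilon_{j+1}|>R\}$ for $j<n$, and $\chi_n=1$. Then

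$$\mathbb E[G\xi]=\mathbb E[G\xi;\Omega_{j_0}^c]+\sum_{j=j_0}^n\mathbb E[G\chi_j\xi\mathbf 1_{\Omega_j}].$$

We will use $\mathcal D_t(|G|)\le\mathcal I+C\gamma^{n-t}\mathcal T$. On $\Omega_{j_0}^c$, we have $|\xi|\le C\sum_{t\le j_0}|\epsilon_t|\mathbf 1\{|\epsilon_t|>R\}$. By (12), the first term has norm at most

$$Cj_0\big(e^{-cR^2}\mathbb E|G|+\mathcal I+\gamma^{n-j_0}\mathcal T\big).$$

For the $j$th summand, define

$$\Xi_j=\xi\mathbf 1_{\Omega_j}-\frac{u_j(z_j)\mathbf 1_{\Lambda_j}}{\mathbb P(\Lambda_j\mid z_j)}.$$

This is bounded by $C_n$ and vanishes outside $\Lambda_j\cap\{z_j\in\mathcal K_j\}$. It has conditional mean zero given $z_j$. By the Markov property, the same holds given $y_{j-r+1},\dots,y_n$, and these variables determine $\chi_j$. Condition on them, subtract the box average of $G$, and apply the Poincaré inequality. This gives $|\mathbb E[G\chi_j\Xi_j]|\le C_n\mathcal I$.

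By (16), the rest of the summand has norm at most $2e^{CR}\gamma^j\mathbb E[|G|\chi_j]$. For $j=n$ this is $2e^{CR}\gamma^n\mathbb E|G|$. For $j<n$, (12) bounds it by

$$Ce^{CR}\big(e^{-cR^2}\mathbb E|G|+\mathcal I+\gamma^n\mathcal T\big).$$

Finally, $e^{-cR^2}\le\gamma^n$ and $n\gamma^{-j_0}\le e^{CR}$ for large $n$. Summing the terms and using (15) proves the lemma. ∎

**Existence and Optimal Rate:** Duality turns this estimate into a controller.

**Theorem 1.** *Consider (1) under (H1) or (H2). Then $\rho<1$, and the following hold.*

*(a) For every $\gamma>\max(\rho,\gamma_\infty)$, there is a law-preserving tracker with finite preview and rate $\gamma$. Its feedback satisfies $|k_t|\le K\gamma^t|x_0-x_0^*|$ almost surely.*

*(b) No law-preserving tracker has rate $\gamma<\rho$, even if it reads the entire noise sequence.*

*(c) The infimum of achievable rates is $\rho$ under (H1). The same holds under (H2) whenever $\rho\ge\gamma_\infty$.*

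*Proof.* For (a), assume $\gamma<1$. Apply Lemma 4 with a slightly smaller rate, and fix $n$ so large that

$$|\nabla_{z_0}\mathbb EG|\le\mathbb E\Big[C_n\sum_{s\le n-r}|\partial_sG|+\gamma^n|\nabla_{z_n}G|\Big]. \tag{17}$$

The bracket is $\|\nabla G\|_\circ'$, where $\|\cdot\|_\circ'$ is dual to the path norm

$$\|y\|_\circ=\max\Big\{C_n^{-1}\max_{s\le n-r}|y_s|,\ \gamma^{-n}|(y_{n-r+1},\dots,y_n)|\Big\}.$$

Following [17], set $G_u(y)=\max_{\|e\|_\circ\le u}G(y+e)$. This function is bounded and jointly Lipschitz. Since $G_{u+s}(y)\ge G_u(y+se)$ for $s\ge0$ and $\|e\|_\circ\le1$, we have $\partial_uG_u\ge\|\nabla G_u\|_\circ'$ almost everywhere.

Let $w_u$ move from $w$ to $w'$ at unit speed. The Lipschitz function $u\mapsto\mathbb E_{w_u}G_u$ has nonnegative derivative by (17). Hence $\mathbb E_wG\le\mathbb E_{w'}G_{|w-w'|}$. For a closed set $\mathcal C$, take $G=(1-j\operatorname{dist}_\circ(\cdot,\mathcal C))_+$ and let $j\to\infty$. This gives

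$$\mathbb P_w(\mathcal C)\le\mathbb P_{w'}\big(\operatorname{dist}_\circ(y,\mathcal C)\le|w-w'|\big).$$

Strassen's theorem [18] states that this inequality for all closed sets is equivalent to the existence of a coupling $\Pi_{w,w'}$ with

$$\|y-y'\|_\circ\le|w-w'|\quad\text{almost surely}. \tag{18}$$

These couplings can be chosen measurably in $(w,w')$. Indeed, they are the optimal plans between the laws of $(w,y)$ and $(w',y')$ for the cost $\min\{1,(\|y-y'\|_\circ-|w-w'|)_+\}$. For a bounded continuous cost on Polish spaces, optimal plans admit a measurable selection in their marginals [19, Corollary 5.22].

> **Algorithm 1: Law-preserving tracker.** At each time $t=0,n,2n,\dots$:
> 1. Simulate the next $n$ nominal outputs from the nominal inputs.
> 2. Draw the next $n$ real outputs from $\Pi_{z_t,z_t^*}$, conditioned on those nominal outputs.
> 3. Recover the real inputs from $\epsilon_s=y_s-f(z_{s-1})$.

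Given all earlier blocks, the nominal block has its baseline law. The real block therefore has its baseline law too, so the tracker is law-preserving with preview $n$.

By (18), the error contracts by $\gamma^n$ across each block and grows by at most a fixed factor within it. This proves (2). The feedback bound follows from (1), after enlarging $K$.

For (b), law preservation and (2) imply $\kappa_t\le K\gamma^t$, so $\rho\le\gamma$.

For (c), under (H1) we have $\mathbb Ex_t=A^tx_0+O(1)$ uniformly in $x_0$. Taking widely separated initial states gives $\kappa_t\ge\|A^t\|$, and hence $\rho\ge\gamma_\infty$. Now combine (a) and (b). ∎

## V. Results

**Free Energy Without Sampling Error:** Let

$$S(V,x_0)=\phi(x_T)+\sum_{t<T}q(x_t),\qquad\mathcal F(x_0)=-\lambda\log\mathbb E_{\mathbb P}\,e^{-S(V,x_0)/\lambda},$$

where $\phi$ and $q$ have Lipschitz constants $L_\phi$ and $L_q$.

Draw $N$ nominal sequences $V^{*i}$ from the Gaussian law $\mathbb Q_U$ with covariance $\Sigma$ and means $u_t$, where $u_t=0$ for $t\ge T$. Algorithm 1 produces real sequences $V^i$. Give both rollouts the *nominal* weight $W_i=(d\mathbb P/d\mathbb Q_U)(V^{*i})$, and define

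$$\widehat{\mathcal F}=-\lambda\log\frac1N\sum_iW_ie^{-S(V^i,x_0)/\lambda},\qquad\widehat{\mathcal F}^*=-\lambda\log\frac1N\sum_iW_ie^{-S(V^{*i},x_0^*)/\lambda}.$$

**Corollary 1.** *Use the tracker of Theorem 1(a), and set*

$$\Theta=K\Big(L_\phi\gamma^T+L_q\frac{1-\gamma^T}{1-\gamma}\Big)|x_0-x_0^*|,$$

*with $\gamma<1$. For every $N$, $T$, $U$ and $\lambda>0$, the two sample averages are unbiased for $e^{-\mathcal F(x_0)/\lambda}$ and $e^{-\mathcal F(x_0^*)/\lambda}$. Moreover,*

$$|\widehat{\mathcal F}-\widehat{\mathcal F}^*|\le\Theta\ \text{ almost surely},\qquad|\mathcal F(x_0)-\mathcal F(x_0^*)|\le\Theta.$$

*For $\gamma<\rho$, no constant $K$ makes the last inequality hold for all horizons, states and Lipschitz costs.*

*Proof.* The tracker does not depend on $U$. Weighting by $W_i$ therefore changes the joint law of $(V^{*i},V^i)$ to its baseline law, under which both marginals are $\mathbb P$. This proves unbiasedness.

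The two joint laws have the same null sets. By (2), each pair of costs differs by at most $\Theta$ almost surely. Both inequalities follow by comparing exponentials.

For the last claim, take $q=0$, replace $\phi$ by $s\phi$, divide by $s$, and let $s\downarrow0$. The inequality becomes $\kappa_T\le K\gamma^T$ for all $T$, which forces $\gamma\ge\rho$. ∎

In particular, if the nominal state passes the test $\widehat{\mathcal F}^*\le\alpha$ of [1], the real estimate from the same batch is at most $\alpha+\Theta$.

**Current Sample vs. Preview:** In one dimension, a co-adapted tracker cannot overcome local expansion.

**Proposition 1.** *Let $d=1$, and suppose $|\Phi'(\hat x)|>1$ at some point $\hat x$. Then no law-preserving tracker with preview 1 has a rate $\gamma\le1$.*

*Proof.* Suppose one exists. Choose an interval about $\hat x$ on which $|\Phi'|\ge L>1$, and choose $\theta<1$ with $\theta L>1$. Start at $x_0^*=\hat x$ with error $e_0>0$ so small that this interval contains $[\hat x-Ke_0,\hat x+Ke_0]$.

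Let $E_t$ be the event that $\hat x$ lies between the two states and that their distance is at least $(\theta L)^te_0$. On $E_t$, both states lie in the interval, by (2). Their next values $X,X'$ are conditionally Gaussian with equal variances. Label them so that the mean of $X'$ is larger, by $D\ge L(\theta L)^te_0$. Conditionally on the past,

$$\mathbb P(X\le\hat x)=\mathbb P(X'\le\hat x+D)>\mathbb P(X'\le\hat x+\theta D).$$

So with positive probability, $X\le\hat x$ and $X'>\hat x+\theta D$. By induction every $E_t$ has positive probability, which contradicts (2). ∎

For the double well $b(x)=-x+2\tanh x$ with a small time step, preview 1 therefore cannot even keep the error within a fixed multiple of its initial value. By Theorem 1, a longer finite preview gives exponential decay.

**Mixing vs. Tracking:** The next system satisfies the first inequality in (H2) but not the second. For it, no amount of preview improves on the rate of zero feedback.

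**Proposition 2.** *Let $d=1$, $b(x)=-x+2\sin x$, $0<\Delta t\le1$ and $\Sigma>0$. Then $\rho<1$, but the smallest rate of any law-preserving tracker is $1+\Delta t$. For $\Delta t=1$, there are nevertheless $C$ and $\theta<1$ with*

$$W_\infty\big(P^t(x,\cdot),P^t(x',\cdot)\big)\le C\theta^t|x-x'|.$$

*Proof.* Here $\Phi(x)=(1-\Delta t)x+2\Delta t\sin x$. It satisfies (4), so Lemma 1 gives $\rho<1$. Since $|\Phi'|\le1+\Delta t$, zero feedback has rate $1+\Delta t$.

For the lower bound, write $x_t=\Phi(x_{t-1})+e_t$ with $e_t\sim\mathcal N(0,\sigma^2)$. Fix $\hat x\in(0,\pi/3)$, so that $L=\Phi'(\hat x)>1$. Choose $\eta>0$ so that $\Phi$ is concave on $[\hat x-\eta,\hat x+\eta]$.

Given $n$, start from $\tilde x_0=\hat x$ and choose successively $\tilde x_t\in\hat x+2\pi\mathbb Z$ with

$$\tilde e_t:=\tilde x_t-\Phi(\tilde x_{t-1})\in[L^{n-t},L^{n-t}+2\pi),\qquad1\le t\le n.$$

Set $\tilde e_{n+1}=0$. Then $\tilde e_t-L\tilde e_{t+1}$ is bounded independently of $n$ and $t$.

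Put $u_t=x_t-\tilde x_t$ and $\Psi(u)=\Phi(\hat x+u)-\Phi(\hat x)$. Consider the box $\mathcal C=\{|u_t|\le\eta,\ 1\le t\le n\}$. For paths from $\hat x$, up to an additive constant,

$$\frac12\sum_te_t^2=\sum_t\Big[\tilde e_{t+1}\big(Lu_t-\Psi(u_t)\big)+(\tilde e_t-L\tilde e_{t+1})u_t+\tfrac12\big(u_t-\Psi(u_{t-1})\big)^2\Big].$$

On the box, the first term is convex in $u_t$ with its minimum at zero. All other terms involving $u_t$ are uniformly bounded. So the density at $u_t=\pm\eta$ is at most $C$ times its integral over $|u_t|\le\eta$. The integral of the density over each face is thus at most $C\,\mathbb P_{\hat x}(\mathcal C)$.

Suppose a law-preserving tracker has rate $\gamma$. Then $\mathbb P_{\hat x+s}(\mathcal C)$ is at most the $\mathbb P_{\hat x}$-probability of the box enlarged by $K\gamma^ts$ in each coordinate $t$. Differentiating at $s=0^+$ gives

$$\sigma^{-2}L\,\mathbb E_{\hat x}[e_1;\mathcal C]\le CK\sum_{t=1}^n\gamma^t\,\mathbb P_{\hat x}(\mathcal C).$$

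On $\mathcal C$ we have $e_1\ge L^{n-1}-\eta$. Letting $n\to\infty$ gives $\gamma\ge L$. Letting $\hat x\downarrow0$ gives $\gamma\ge1+\Delta t$.

Finally, let $\Delta t=1$, so that $x_t=2\sin x_{t-1}+e_t$. Modulo $2\pi$, this chain has a smooth positive transition density. By Doeblin's contraction, for $t\ge2$ the density of $x_{t-1}$ modulo $2\pi$ is bounded below, and its derivative in $x_0$ is uniformly $O(\theta^t)$ for some $\theta<1$.

The distribution function $H(x_0,y)$ of $x_t$ therefore satisfies

$$|\partial_{x_0}H|\le C\theta^t\min(H,1-H)\le C\theta^t\,\partial_yH.$$

The second inequality follows from the Gaussian Mills ratio bound, because $|2\sin x_{t-1}|\le2$. Every quantile is thus $C\theta^t$-Lipschitz in $x_0$. The quantile coupling proves the claim, and enlarging $C$ covers $t\le1$. ∎

## VI. Conclusions

For integrator chains satisfying (H1) or (H2), finite preview lets the augmented sampler of RMPPI track exponentially without changing its likelihood ratios. Under (H1), the best almost sure rate for whole trajectories equals the rate at which expectations forget the initial state. The obstructions show that preview cannot in general be removed, and that the second condition in (H2) cannot simply be dropped.

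The tracker acts on simulated rollouts, where future noise is available. It is defined through a transport problem, and we have not shown that it can be computed in real time. Quantitative bounds on $K$ and the preview length, the limit $\Delta t\to0$, and state-dependent input matrices are not settled here.
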